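\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}
\title{A Short Proof of the One-Shot Bounds for Lossy Compression with Overflow and Excess Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Saito, Yagi, and Matsushima bounded the optimal rate of variable-length lossy codes on finite alphabets, under constraints on the excess distortion and overflow probabilities, in terms of a minimized smooth max entropy $G$. We give a short self-contained proof of their one-shot bounds in a sharper form. Whenever $G$ is finite, the optimal rate equals $\lfloor G\rfloor$ for stochastic encoders and lies between $\lfloor G\rfloor$ and $\lfloor\log(2^G+1)\rfloor$ for deterministic encoders. The proof enumerates the reproduction alphabet, counts binary strings, and applies one union bound. It uses neither greedy covering nor majorization. It also closes a gap: we show by an example that the greedy code of the original proof need not attain the stated rate. The formula for blocklength $n$ follows at once. For stationary memoryless sources, the Gaussian approximation follows from the known fixed-length result, under its hypotheses and a necessary feasibility condition.
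\end{abstract}

\begin{IEEEkeywords}
Excess distortion probability, one-shot coding, overflow probability, smooth max entropy, variable-length lossy source coding.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{t} finite blocklength, a variable-length source code may be judged by its \emph{overflow probability}, the probability that the codeword is longer than a threshold $R$. For lossless coding without the prefix condition, the best code is easy to describe \cite{KV14}. One lists the source symbols by decreasing probability and gives the $i$-th symbol the $i$-th shortest binary string.

Saito, Yagi, and Matsushima \cite{SYM} studied the lossy problem on finite alphabets, where the distortion may exceed $D$ with probability $\epsilon$ and the length may exceed $R$ with probability $\delta$. They introduced a quantity $G=G^{\delta}_{D,\epsilon}(X)$, recalled in Sec.~\ref{sec:G}. Let $R^*$ and $\tilde R$ be the optimal thresholds for stochastic and deterministic encoders. Their main result \cite[Theorems 1 and 2]{SYM} states that, if $G<\infty$, then\footnote{Logarithms are to base 2. Statement and equation numbers of \cite{SYM} refer to its arXiv version.}
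\begin{align}
G-1&<R^*\le\lfloor G\rfloor, \label{old1}\\
G-1&<\tilde R\le\left\lfloor G+\frac{2\log e}{2^G}\right\rfloor. \label{old2}
\end{align}
Their argument orders the reproduction symbols greedily by the probabilities of distortion balls. Most of the work goes into identifying the rate of the resulting code with $G$, by majorization and Schur concavity. This suggests a question:
\begin{itemize}
\item[($\clubsuit$)] \emph{Can a good code be read off directly from the definition of $G$?}
\end{itemize}

\subsection{Contributions}
Our first and main contribution is a positive answer, which gives a short proof of (\ref{old1}) and (\ref{old2}). For finite alphabets and $G<\infty$, we prove the stronger statement
\begin{align}
R^*=\lfloor G\rfloor\le\tilde R\le\lfloor\log(2^G+1)\rfloor. \label{new}
\end{align}
The definition of $G$ supplies a test channel and a set of $2^G$ reproduction symbols. Giving the shortest strings to this set yields the stochastic code. Adding at most one symbol to the set removes the randomness. The complete proof of (\ref{new}) consists of Lemmas \ref{lem:ach}--\ref{lem:det} and uses no outside result.

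Our second contribution is to close a gap in \cite{SYM}. The optimality of the greedy order, on which both achievability proofs there rest, fails in general (Appendix~\ref{app:greedy}). The bounds (\ref{old1}) and (\ref{old2}) are nevertheless true, by (\ref{new}).

Our third contribution is to recover the remaining results of \cite{SYM}: the formula for blocklength $n$, the dependence of $G$ on $\epsilon+\delta$ alone, and the Gaussian approximation for memoryless sources. The last two need a feasibility hypothesis that is not stated in \cite{SYM}, and we supply it (Remark~\ref{rem:feas}).

\subsection{Related Works}
The closest work is \cite{SYM}, and we know of no other proof of (\ref{old1}) and (\ref{old2}). The problem, the quantity $G$, and the counting argument for the converse come from that paper. We only streamline the converse and retain an integer part in it. Cutting off a list once the excess distortion constraint is met, and sending the remaining source symbols to the first entry, is also a device used in \cite{SYM}.

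Encoding a position in a list by a string of matching rank is the lossless construction of \cite{KV14}. Describing a source symbol by the first list entry within distortion $D$ is standard in guessing and in lossy coding \cite{AM,KPV}. Our proof differs from \cite{SYM} in where the list comes from. It starts with a set that attains $G$, so no optimality property of the list has to be proved.

For \emph{lossless coding allowing errors}, the asymptotic optimal threshold is known to depend only on $\epsilon+\delta$; see Nomura and Yagi \cite{NY} and the references there. For \emph{lossy coding}, Yagi and Nomura \cite{YN} related the overflow criterion to fixed-length coding asymptotically. The second-order rate of \emph{fixed-length lossy coding} was found by Ingber and Kochman \cite{IK} and by Kostina and Verd\'u \cite{KV12}, and a recent preprint of Tan \cite{Tan} gives the third-order term. These fixed-length results enter only in Sec.~\ref{sec:iid}.

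\subsection{Organization of the Paper}
Section~\ref{sec:one} states the one-shot theorems and proves the converse. Section~\ref{sec:proofs} proves achievability. Section~\ref{sec:block} treats blocklength $n$, Sec.~\ref{sec:iid} treats memoryless sources, and Sec.~\ref{sec:conc} concludes. The appendices are not needed for the proof of (\ref{new}).

\section{One-Shot Coding Theorem}\label{sec:one}

\subsection{Problem Formulation}
The source $X$ takes values in a finite set $\cX$. The reproduction alphabet $\cY$ is finite, and $d:\cX\times\cY\to[0,\infty)$ is the distortion measure. Fix $D\ge0$ and $\epsilon,\delta\in[0,1)$. Write $\{0,1\}^\star$ for the set of finite binary strings, including the empty one, and $\ell(w)$ for the length of $w$. A code consists of a possibly stochastic encoder $f:\cX\to\{0,1\}^\star$ and a deterministic decoder $g:\{0,1\}^\star\to\cY$. No prefix condition is imposed.

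\begin{defi}
For $R\ge0$, we call $(f,g)$ a $(D,R,\epsilon,\delta)$ code if
\begin{align}
\Pr\{d(X,g(f(X)))>D\}\le\epsilon
\quad\text{and}\quad
\Pr\{\ell(f(X))>R\}\le\delta. \label{code}
\end{align}
The infimum of the $R$ for which such a code exists is $R^*(D,\epsilon,\delta)$. The same infimum over deterministic encoders is $\tilde R(D,\epsilon,\delta)$. An infimum over the empty set is $+\infty$.
\end{defi}

\subsection{The Quantity Based on the Smooth Max Entropy}\label{sec:G}
The smooth max entropy \cite{RW,Uye} of a $\cY$-valued random variable $Y$ is
\[
H^\delta(Y):=\min\{\log|\cW| : \cW\subset\cY,\ \Pr\{Y\notin\cW\}\le\delta\}.
\]

\begin{defi}[\cite{SYM}]
\[
G=G^{\delta}_{D,\epsilon}(X):=\inf_{P_{Y|X}:\ \Pr\{d(X,Y)>D\}\le\epsilon}H^\delta(Y).
\]
\end{defi}

Let $Y$ be the output of a channel $P_{Y|X}$, and let $\cW\subset\cY$. Call the pair $(Y,\cW)$ \emph{admissible} if
\begin{align}
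\Pr\{d(X,Y)>D\}\le\epsilon
\quad\text{and}\quad
\Pr\{Y\notin\cW\}\le\delta. \label{adm}
\end{align}
Then $G$ is the infimum of $\log|\cW|$ over admissible pairs. Since $\delta<1$, each $|\cW|$ is a positive integer. Hence, if $G<\infty$, \emph{some admissible pair has $|\cW|=2^G$}. This is all that the one-shot theorems require about $G$.

For use in Sec.~\ref{sec:iid}, we also record the relation to fixed-length coding. Put
\begin{align*}
p_0&:=\Pr\Big\{\min_{y\in\cY}d(X,y)>D\Big\},\\
M(\eta)&:=\min\Big\{|\cW| : \emptyset\ne\cW\subset\cY,\ \Pr\Big\{\min_{y\in\cW}d(X,y)>D\Big\}\le\eta\Big\}\qquad(\eta\ge p_0).
\end{align*}
Thus $M(\eta)$ is the smallest size of a fixed-length code with excess distortion probability at most $\eta$.

\begin{lem}\label{lem:sum}
We have $G<\infty$ if and only if $p_0\le\epsilon$. In that case, $G=\log M(\epsilon+\delta)$.
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:sum}.
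\end{IEEEproof}

\subsection{One-Shot Coding Theorem for Stochastic Codes}
The first lemma below turns an admissible pair into a code, and the second turns a code into an admissible pair.

\begin{lem}\label{lem:ach}
If $(Y,\cW)$ is admissible, there is a $(D,R,\epsilon,\delta)$ code with $R=\lfloor\log|\cW|\rfloor$. If $Y$ is a function of $X$, the code is deterministic.
\end{lem}
\begin{IEEEproof}
See Sec.~\ref{sec:ach}.
\end{IEEEproof}

\begin{lem}\label{lem:con}
If a $(D,R,\epsilon,\delta)$ code exists, then $G<\infty$ and $R\ge\lfloor G\rfloor$.
\end{lem}
\begin{IEEEproof}
Put $Y:=g(f(X))$ and $\cW:=\{g(w):\ell(w)\le R\}$. The event $Y\notin\cW$ implies $\ell(f(X))>R$, so $(Y,\cW)$ is admissible by (\ref{code}). There are $2^{\lfloor R\rfloor+1}-1$ strings of length at most $R$. Hence $G\le\log|\cW|<\lfloor R\rfloor+1$, which gives $\lfloor G\rfloor\le\lfloor R\rfloor\le R$.
\end{IEEEproof}

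Lemma~\ref{lem:ach}, applied to a pair with $|\cW|=2^G$, and Lemma~\ref{lem:con} give the following theorem. It contains (\ref{old1}) because $\lfloor G\rfloor>G-1$.

\begin{theorem}\label{th:sto}
If $G<\infty$, then $R^*(D,\epsilon,\delta)=\lfloor G\rfloor$.
\end{theorem}

\subsection{One-Shot Coding Theorem for Deterministic Codes}
A deterministic encoder needs at most one more reproduction symbol.

\begin{lem}\label{lem:det}
If $(Y,\cW)$ is admissible, there is a deterministic $(D,R,\epsilon,\delta)$ code with $R=\lfloor\log(|\cW|+1)\rfloor$.
\end{lem}
\begin{IEEEproof}
See Sec.~\ref{sec:det}.
\end{IEEEproof}

Take $|\cW|=2^G$ again. Lemmas~\ref{lem:con} and~\ref{lem:det} and the inequality $\log(1+t)\le t\log e$ give the next theorem, which contains (\ref{old2}).

\begin{theorem}\label{th:det}
If $G<\infty$, then
\[
\lfloor G\rfloor\le\tilde R(D,\epsilon,\delta)\le\lfloor\log(2^G+1)\rfloor\le\left\lfloor G+\frac{\log e}{2^G}\right\rfloor.
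\]
\end{theorem}

\begin{rem}\label{rem:sharp}
It follows that $\tilde R=R^*$ unless $2^G+1$ is a power of two. The exception is needed. For $j\ge1$, let $X$ be uniform on $2^j$ symbols, with $\cY=\cX$, Hamming distortion, $D=0$, and $\epsilon=\delta=2^{-j-1}$. Lemma~\ref{lem:sum} gives $2^G=2^j-1$, so $R^*=j-1$. For a deterministic code, both probabilities in (\ref{code}) are multiples of $2^{-j}$ and must therefore vanish. This requires $2^j$ distinct strings of length at most $R$, so $\tilde R=j$.
\end{rem}

\section{Proofs of One-Shot Achievability Results}\label{sec:proofs}

\subsection{Outline of the Code Construction}
Given a nonempty set $\cW\subset\cY$, put $m:=|\cW|$ and $N:=|\cY|$. Choose any enumeration
\begin{align}
\cY=\{y_1,\dots,y_N\}\quad\text{with}\quad\cW=\{y_1,\dots,y_m\}. \label{list}
\end{align}
The stochastic encoder sends the position of $Y$ in this list. The deterministic encoder looks for the first entry within distortion $D$ of $X$, and gives up after a suitable position $k$. The entry $y_k$ is the one additional symbol that receives a short string.

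\subsection{Proof of Lemma \ref{lem:ach}}\label{sec:ach}
List the binary strings as $w_1,w_2,\dots$ in order of nondecreasing length, so that $\ell(w_i)=\lfloor\log i\rfloor$. Use the enumeration (\ref{list}).

\smallskip
\noindent\textbf{[Encoder]} Given $X$, draw $Y$ according to $P_{Y|X}$. If $Y=y_i$, send $w_i$.

\noindent\textbf{[Decoder]} Map $w_i$ to $y_i$ for $i\le N$, and every other string to $y_1$.
\smallskip

The decoder outputs $Y$, and the codeword has length at most $\lfloor\log m\rfloor$ whenever $Y\in\cW$. So (\ref{adm}) implies (\ref{code}) with $R=\lfloor\log m\rfloor$. If $Y$ is a function of $X$, the encoder uses no randomness. \hfill\IEEEQED

\subsection{Proof of Lemma \ref{lem:det}}\label{sec:det}
With the enumeration (\ref{list}), define
\begin{align}
r(x):=\min\{i: d(x,y_i)\le D\},\qquad\min\emptyset:=\infty. \label{rank}
\end{align}
If $r(X)>N$, then $d(X,Y)>D$. If $r(X)>m$, then $d(X,Y)>D$ or $Y\notin\cW$. Therefore (\ref{adm}) gives
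\begin{align}
\Pr\{r(X)>N\}\le\epsilon,\qquad\Pr\{r(X)>m\}\le\epsilon+\delta. \label{tails}
\end{align}
Let $k$ be the least integer in $\{m,\dots,N\}$ with $\Pr\{r(X)>k\}\le\epsilon$. It exists by the first inequality in (\ref{tails}). Put
\[
Y':=\begin{cases}y_{r(X)}&\text{if }r(X)\le k,\\ y_1&\text{otherwise,}\end{cases}
\qquad\qquad
\cW':=\cW\cup\{y_k\}.
\]
The event $d(X,Y')>D$ requires $r(X)>k$, so its probability is at most $\epsilon$. The event $Y'\notin\cW'$ is the event $m<r(X)<k$. It is empty if $k=m$. If $k>m$, then (\ref{tails}) and the minimality of $k$ show that its probability is
\[
\Pr\{r(X)>m\}-\Pr\{r(X)>k-1\}<(\epsilon+\delta)-\epsilon=\delta.
\]
Thus $(Y',\cW')$ is admissible, $Y'$ is a function of $X$, and $|\cW'|\le m+1$. Apply Lemma~\ref{lem:ach} to this pair. \hfill\IEEEQED

\section{General Coding Theorem}\label{sec:block}

\subsection{Problem Formulation}
Let $X^n$ have an arbitrary distribution on $\cX^n$, and let $d_n:\cX^n\times\cY^n\to[0,\infty)$ be arbitrary. An $(n,D,R,\epsilon,\delta)$ code is an $(nD,nR,\epsilon,\delta)$ code for the source $X^n$ and the distortion measure $d_n$. The infima of $R$ over stochastic and over deterministic codes are $R^*(n,D,\epsilon,\delta)$ and $\tilde R(n,D,\epsilon,\delta)$. Write $G_n$ and $M_n(\eta)$ for the quantities $G$ and $M(\eta)$ formed from $X^n$, $d_n$, and the level $nD$.

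\subsection{General Coding Theorem for Stochastic and Deterministic Codes}

\begin{theorem}\label{th:block}
If $G_n<\infty$, then
\[
R^*(n,D,\epsilon,\delta)=\frac{\lfloor G_n\rfloor}{n}\le\tilde R(n,D,\epsilon,\delta)\le\frac{\lfloor G_n\rfloor+1}{n}.
\]
In particular, both rates are within $1/n$ of $G_n/n$. If $G_n=\infty$, both rates are infinite.
\end{theorem}
\begin{IEEEproof}
Apply Theorems~\ref{th:sto} and~\ref{th:det} to $X^n$, and use $\log(2^{G_n}+1)\le G_n+1$. The last claim follows from Lemma~\ref{lem:con}.
\end{IEEEproof}

This gives \cite[Theorem 3]{SYM}, in which the equality of the two rates is to be read up to $O(1/n)$.

\section{Example: Asymptotics for a Stationary Memoryless Source}\label{sec:iid}
The alphabets remain finite. We assume the following.
\begin{itemize}
\item[(i)] $X_1,X_2,\dots$ are independent copies of $X$, and $d_n(x^n,y^n)=\sum_{i=1}^n d(x_i,y_i)$.
\item[(ii)] $D_{\min}<D<D_{\max}$, where $D_{\min}:=E[\min_y d(X,y)]$ and $D_{\max}:=\min_y E[d(X,y)]$.
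\item[(iii)] $0<\epsilon+\delta<1$.
\item[(iv)] $\epsilon>0$ or $p_0=0$.
\end{itemize}
Let $R_X(D):=\min\{I(X;Y):E[d(X,Y)]\le D\}$. Let $P_{Y^\star}$ be the output distribution of a minimizer, and put $\lambda^\star:=-R_X'(D)$. The $D$-tilted information and the rate-dispersion function are
\[
\jmath_X(x,D):=-\log\sum_y P_{Y^\star}(y)\,2^{\lambda^\star(D-d(x,y))},
\qquad V_X(D):=\mathrm{Var}[\jmath_X(X,D)].
\]
On finite alphabets, $V_X(D)$ does not depend on the choice of minimizer (see, e.g., \cite[Lemma 2]{Tan}). The further attainment and finiteness conditions listed in \cite{SYM} hold automatically. Let $Q$ be the standard Gaussian tail function.

\begin{theorem}\label{th:iid}
Under (i)--(iv),
\begin{align}
R^*(n,D,\epsilon,\delta)=R_X(D)+\sqrt{\frac{V_X(D)}{n}}\,Q^{-1}(\epsilon+\delta)+O\Big(\frac{\log n}{n}\Big), \label{gauss}
\end{align}
and the same expansion holds for $\tilde R(n,D,\epsilon,\delta)$.
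\end{theorem}
\begin{IEEEproof}
Like \cite{SYM}, we use the fixed-length theorem of Kostina and Verd\'u \cite[Theorem 12 and Remark 9]{KV12}. For finite alphabets it states that, under (i) and (ii) and for each fixed $\eta\in(0,1)$,
\begin{align}
\log M_n(\eta)=nR_X(D)+\sqrt{nV_X(D)}\,Q^{-1}(\eta)+O(\log n). \label{KV}
\end{align}
The block version of $p_0$ is $\Pr\{\sum_{i=1}^n\min_y d(X_i,y)>nD\}$. It tends to zero by (ii) and the law of large numbers, and it equals zero if $p_0=0$. By (iv), it is at most $\epsilon$ for all large $n$. For these $n$, Lemma~\ref{lem:sum} gives $G_n=\log M_n(\epsilon+\delta)$. Now combine Theorem~\ref{th:block} with (\ref{KV}).
\end{IEEEproof}

\begin{rem}\label{rem:feas}
Condition (iv) is absent from \cite[Theorem 4]{SYM}, but it is necessary. If $\epsilon=0$ and $p_0>0$, some symbol $x$ of positive probability has $\min_y d(x,y)>D$. The block $(x,\dots,x)$ then causes excess distortion under every code, so the rate is infinite for every $n$.

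This is compatible with (i)--(iii). Take $X$ uniform on $\{0,1,2\}$, $\cY=\{0,1\}$, Hamming distortion, $D=1/2$, and $(\epsilon,\delta)=(0,1/2)$. Here $D_{\min}=p_0=1/3$ and $D_{\max}=2/3$. In this example $G$ is infinite for $(\epsilon,\delta)=(0,1/2)$ and finite for $(1/2,0)$. So the assertion of \cite[Lemma 1]{SYM}, that $G$ depends only on $\epsilon+\delta$, must be restricted to $\epsilon\ge p_0$, as in Lemma~\ref{lem:sum}.
\end{rem}

\begin{rem}
Theorem~\ref{th:block} loses only $O(1/n)$, so refinements of (\ref{KV}) carry over. The preprint \cite[Theorem 1]{Tan} shows that under (i) and (ii) the remainder in (\ref{KV}) is $\frac12\log n+O(1)$. With this input, the remainder in (\ref{gauss}) becomes $\frac{\log n}{2n}+O(\frac1n)$.
\end{rem}

\section{Concluding Remarks}\label{sec:conc}
On finite alphabets, the one-shot bounds of \cite{SYM} follow from a correspondence between codes and admissible pairs, together with a derandomization that costs one symbol. Our codes start from a set that attains $G$, and we give no efficient method of finding such a set. By Lemma~\ref{lem:sum}, that task contains the minimum set cover problem. This explains why a greedy order does not suffice.

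\appendices
\section{Proof of Lemma \ref{lem:sum}}\label{app:sum}
If $(Y,\cW)$ is admissible, then (\ref{tails}) says that $p_0\le\epsilon$ and $M(\epsilon+\delta)\le|\cW|$.

Conversely, suppose that $p_0\le\epsilon$, and let $\cW$ attain $M(\epsilon+\delta)$. Use the notation (\ref{list}) and (\ref{rank}), and put $p:=\Pr\{m<r(X)\le N\}$. Then $p_0+p=\Pr\{r(X)>m\}\le\epsilon+\delta$. Choose $\theta\in[0,1]$ with $\theta p=\min(p,\delta)$, and toss a coin, independent of $X$, that shows heads with probability $\theta$. Set $Y:=y_{r(X)}$ if $r(X)\le m$, or if $m<r(X)\le N$ and the coin shows heads. Otherwise set $Y:=y_1$. Then
\[
\Pr\{Y\notin\cW\}=\theta p\le\delta,\qquad
\Pr\{d(X,Y)>D\}=p_0+p-\theta p=\max(p_0,\;p_0+p-\delta)\le\epsilon.
\]
Hence $(Y,\cW)$ is admissible and $G\le\log M(\epsilon+\delta)$. \hfill\IEEEQED

\section{The Greedy Order Need Not Attain $G$}\label{app:greedy}
In \cite{SYM}, each $y_i$ is chosen so that its ball $\{x:d(x,y_i)\le D\}$ covers the most probability not yet covered. The number of balls needed to cover probability $1-\epsilon-\delta$ in this order is called $i^*$. Equation (67) there asserts that $\log i^*=G$. Its proof, in Appendix B of \cite{SYM}, uses the claim that the first $j$ greedy balls cover at least as much probability as any $j$ balls. The following counterexample is a weighted form of a textbook instance for the greedy set cover heuristic (see \cite{Joh} for the analysis of that heuristic).

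Let $t\ge4$, $\cX=\{1,2\}\times\{1,\dots,t\}$, and
\[
P_X(a,j)=\frac{2^{t-j}}{2(2^t-1)}.
\]
Let $\cY$ consist of the two rows and the $t$ columns of $\cX$. Set $d(x,y)=0$ if $x\in y$ and $d(x,y)=1$ otherwise. Take $D=0$ and $\epsilon+\delta<1/(2^t-1)$. The two rows cover $\cX$, so $G\le1$.

Suppose that columns $1,\dots,j-1$ have been chosen. Column $j$ then adds probability $2^{t-j}/(2^t-1)$. A later column adds less, and a row adds only $(2^{t-j}-\frac12)/(2^t-1)$. The greedy rule therefore takes the columns in order, without ties. The first $t-1$ columns leave probability $1/(2^t-1)>\epsilon+\delta$ uncovered. Thus $i^*=t$ and $\log i^*\ge2>G$.

The stochastic code of \cite{SYM} sends $w_t$ with probability $1/(2^t-1)-\epsilon>\delta$. It therefore needs $R\ge\lfloor\log t\rfloor$, which is unbounded in $t$, whereas $R^*\le1$.

\end{document}
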